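\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.5cm]{geometry}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{2-contraction in complex metrics and an exact convergence test\\ for quadratic dissipation inequalities}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Small-gain conditions for $2$-contraction exclude oscillations in multistable interconnections, but they are only sufficient. This paper determines exactly when convergence follows from an inequality $J^TRJ+PJ+J^TP<Q$, such as one obtains by adding dissipation inequalities of the subsystems. Here $J$ is the Jacobian on a closed convex set, and $R\ge0$, $P$, $Q$ are constant symmetric matrices, with no sign condition on $P$. If the inequality is feasible and $Q$ is nonsingular, the bounded solutions of all nonlinear systems satisfying it converge if and only if no linear system satisfying it oscillates. A one-parameter eigenvalue test decides which case occurs. The proof extends $2$-contraction to complex metrics and solves a Plateau problem for them. For an arbitrary compact convex set of Jacobians, none of which has two eigenvalues on the imaginary axis, convergence is proved in dimension two and is shown to fail in general in dimension three.
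\end{abstract}

\section{Introduction}
How much the linearizations of a nonlinear system reveal about its global behavior is one of the oldest questions of feedback theory. Kalman conjectured that a loop with a scalar nonlinearity is globally stable when every linear loop in the range of its slopes is stable. This is true up to order three and false from order four~\cite{barabanov,bernat}. For systems with several equilibria, the property of interest is the convergence of each bounded solution to some equilibrium, and the evident obstruction is a linearization with eigenvalues $\pm\ii\omega$.

Two differential theories address this property. The first, due to Smith~\cite{smith} and to Muldowney and Li~\cite{muldowney,limuldowney}, shows that a flow which shrinks areas cannot preserve a closed curve spanning a surface. It is now called $2$-contraction~\cite{kcontraction}. Recent developments include compound-free tests~\cite{cecilia}, a topological proof of convergence~\cite{anikushin} and sharp conditions for some classes of games~\cite{ghosh}. The second theory is $1$-dominance~\cite{dominance}, where an indefinite quadratic storage function confines the asymptotic dynamics to one dimension.

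Angeli, Martini, Innocenti and Tesi~\cite{source} made $2$-contraction modular. They split the second additive compound equation of a feedback loop into three parts, bounded the gain of each by a Linear Matrix Inequality (LMI), and derived a small-gain condition. Extensions to large networks~\cite{largescale} and to other norms~\cite{ofir} followed; for Lur'e systems see~\cite{lurie}. The examples in~\cite{source} compare the certified parameter ranges with the actual onset of oscillations, and leave a gap. In general no better test for $2$-contraction can close such a gap. In any metric, $2$-contraction forces the two leading eigenvalues at each equilibrium to have real parts with negative sum, and convergence does not require this.

The present paper asks what the subsystem LMIs themselves imply. Quadratic dissipation inequalities for the variational equations of the subsystems add up to an inequality for the overall Jacobian, which we take in the strict form
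\begin{equation}\label{ric}
 J^TRJ+PJ+J^TP<Q,
\end{equation}
with constant symmetric matrices $R\ge0$, $P$ and $Q$. Suppose that~\eqref{ric} is feasible and $Q$ is nonsingular. Our main result is that~\eqref{ric} forces convergence of bounded solutions on convex sets if and only if
\begin{equation}\label{test}
 Q\text{ has at most one positive eigenvalue, and }\ R+PQ^{-1}P\ge\mu Q\ \text{ for some }\mu>0 .
\end{equation}
If~\eqref{test} fails, then a linear system satisfying~\eqref{ric} already oscillates. The same statement holds with $J^T$ in place of $J$. The matrices need not commute, $R$ may be singular, and $P$ may have any inertia. Contraction and $1$-dominance with constant storage are special cases. So are many systems that are neither $1$-dominant nor $2$-contracting, including systems with any number of unstable directions.

The proof keeps the idea of a spanning surface, but replaces the surface of least area by a disc that is conformal for a complex symmetric matrix. We construct such discs by a fixed point argument. They give a convergence criterion that extends $2$-contraction in a constant Euclidean metric and is still convex in the Jacobian. We also show where exactness ends. A third-order Lur'e system can oscillate although no linear gain produces eigenvalues $\pm\ii\omega$ or a double zero eigenvalue. Consequently, the symmetry of $P$ cannot be dropped.

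Section~2 introduces complex metrics and constructs the discs. Section~3 presents the test and shows its necessity using linear systems. Section~4 states the nonlinear results and the small-gain theorems. Section~5 contains examples, and Section~6 concludes.

\section{Problem formulation and preliminary results}
Let $n\ge2$, let $\mathcal X\subseteq\R^n$ be closed and convex, and consider
\begin{equation}\label{sys}
 \dot x=f(x),\qquad J(x)=\frac{\partial f}{\partial x}(x),
\end{equation}
where $f$ is $\mathcal C^1$ on a neighborhood of $\mathcal X$. The system is \emph{convergent on $\mathcal X$} if every bounded forward solution that stays in $\mathcal X$ tends to an equilibrium. A real matrix is a \emph{Hopf matrix} if it has an eigenvalue $\ii\omega$ with $\omega\ne0$ real. Eigenvalues are counted with algebraic multiplicity, and $\sigma_2$ is the second largest singular value. We write $\zeta^T$ for the transpose and $\zeta^*$ for the conjugate transpose. Real and imaginary parts are taken entrywise.

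\begin{defn}\label{def:complex}
A \emph{complex metric} is a matrix $N=N^T\in\C^{n\times n}$ with $\re N>0$. Its \emph{null cone} is $\mathcal N=\{\zeta\in\C^n:\zeta^TN\zeta=0\}$. A set $\mathcal K\subset\R^{n\times n}$ is \emph{$\C$-$2$-contracting} if there are a complex metric $N$ and a matrix $M\in\C^{n\times n}$ such that, for all $\zeta\in\mathcal N\setminus\{0\}$,
\begin{align}
 \im(\zeta^*M\re\zeta)&\le0,\label{bdry}\\
 \re(\zeta^*MJ\zeta)&<0\qquad\text{for all }J\in\mathcal K.\label{int}
\end{align}
\end{defn}

\begin{rem}
Take $N=M=P$ real and positive definite. Null vectors are then $a+\ii b$, with $a,b$ orthogonal and of equal length in the metric $P$. Condition~\eqref{bdry} holds with equality, and~\eqref{int} reads $a^TPJa+b^TPJb<0$. This is $2$-contraction in the metric $P$.
\end{rem}

Since $\re N>0$, expansion in real and imaginary parts gives constants $c_0,C_0>0$ with
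\begin{equation}\label{ell}
 \re(\zeta^TN\zeta)\le C_0|\re\zeta|^2-c_0|\zeta|^2\qquad\text{for all }\zeta\in\C^n.
\end{equation}

Let $\mathbb D$ be the open unit disc, and $H^p$ its Hardy spaces. We use two classical facts~\cite[Theorems 2.6 and 3.11]{duren}. If $\zeta\in H^1$, then $\zeta(re^{\ii\theta})$ converges in $L^1$ to its boundary function as $r\to1$. If $X'\in H^1$, then $X$ extends continuously to $\overline{\mathbb D}$, and $\theta\mapsto X(e^{\ii\theta})$ is absolutely continuous with derivative $\ii e^{\ii\theta}X'(e^{\ii\theta})$ almost everywhere.

For real $N$, the next result produces a minimal disc, as in the solution of Plateau's problem by Douglas and Rad\'o~\cite{courant}. The three-point normalization in the proof comes from that theory. Minimization of energy is replaced by Brouwer's theorem.

\begin{prop}\label{plateau}
Let $N$ be a complex metric. Let $\Gamma:[0,\Lambda]\to\R^n$ be a simple closed polygon parametrized by arclength. There are a holomorphic map $X:\mathbb D\to\C^n$ with $X'\in H^1$ and a continuous nondecreasing surjection $s:[0,2\pi]\to[0,\Lambda]$ such that
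\[
 X'(z)\in\mathcal N\quad(z\in\mathbb D),\qquad \re X(e^{\ii\theta})=\Gamma(s(\theta)).
\]
\end{prop}

\noindent\emph{Proof.} \emph{Step 1: discretization.} Divide the circle into three equal arcs, starting at $\theta=0$. Divide each arc into $m$ intervals $I_j$ of length $\ell=2\pi/(3m)$, with midpoints $\theta_j$. Let $\mathcal S$ be the set of $v\in\R^{3m}$ with nonnegative entries whose sum over each arc is $\Lambda/3$.

For $v\in\mathcal S$, let $s_v$ be the piecewise linear function with $s_v(0)=0$ and increment $v_j$ on $I_j$, and put $u_v=\Gamma\circ s_v$. Let $X_v$ be holomorphic, with $\im X_v(0)=0$ and with real part the Poisson integral of $u_v$. Then $\zeta=\ii zX_v'$ belongs to $H^2$, vanishes at $0$, and has real part $u_v'$ on the circle. Hence
\[
 \int_{I_j}|\re\zeta|^2d\theta=\frac{v_j^2}{\ell},\qquad \int_0^{2\pi}|\zeta|^2d\theta=\frac2\ell\sum_jv_j^2 .
\]
On the circle set $h=\re(\zeta^TN\zeta)$ and $h_j=\int_{I_j}h\,d\theta$. By bounded convergence, $v\mapsto u_v'$ is continuous into $L^2$, so each $h_j$ is continuous in $v$.

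The function $\zeta^TN\zeta\in H^1$ vanishes to second order at $0$. Thus $h$ is orthogonal to $1$, $\cos\theta$ and $\sin\theta$. For every $\mathcal C^1$ periodic function $p$,
\begin{equation}\label{quad}
 \Big|\int_0^{2\pi}hp\,d\theta-\sum_jh_jp(\theta_j)\Big|\le\ell\|p'\|_\infty\int_0^{2\pi}|h|\,d\theta\le2\|N\|\,\|p'\|_\infty\sum_jv_j^2 .
\end{equation}
Moreover, by~\eqref{ell},
\begin{equation}\label{cell}
 c_0\int_{I_j}|\zeta|^2d\theta\le C_0v_j^2/\ell-h_j .
\end{equation}
In particular, $h_j>0$ implies $v_j>0$.

\emph{Step 2: a fixed point.} Send $v$ to the Euclidean projection of $(v_j-h_j)_j$ onto the compact convex set $\mathcal S$, and let $v$ be a fixed point of this map. Then $\sum_jh_j(\tilde v_j-v_j)\ge0$ for all $\tilde v\in\mathcal S$. So $v_j>0$ only if $h_j$ is minimal within its arc.

If some $h_j$ is positive, then $v_j>0$ and the minimum on its arc is positive. All entries of $v$ on that arc are then positive as well. Therefore, on each arc, either all the $h_j$ are nonpositive, or they all have the same positive value.

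\emph{Step 3: estimates.} Below, $C$ denotes constants independent of $m$. Let $S=\sum_j|h_j|$, and suppose $S>0$. Since $\sum_jh_j=0$, one or two of the three arcs are positive, and the $h_j$ on them sum to $S/2$. Their union is an arc with some center $\theta_*$ and half-length $\vartheta\in\{\pi/3,2\pi/3\}$.

Take $p(\theta)=\cos(\theta-\theta_*)-\cos\vartheta$. Every product $h_jp(\theta_j)$ is nonnegative. The mean of $p(\theta_j)$ over each positive arc is bounded below by a positive constant independent of $m$. As $\int hp\,d\theta=0$, inequality~\eqref{quad} yields
\begin{equation}\label{S}
 S\le C\sum_jv_j^2\le C\Lambda\max_jv_j,
\end{equation}
which also holds if $S=0$. By~\eqref{cell} and the Cauchy--Schwarz inequality,
\begin{equation}\label{H1}
 \int_0^{2\pi}|\zeta|\,d\theta\le C\sum_j\Big(v_j+\sqrt{\ell|h_j|}\Big)\le C\big(\Lambda+\sqrt{2\pi S}\big)\le C .
\end{equation}

\emph{Step 4: the limit.} Let $m\to\infty$. By Helly's theorem, a subsequence of the $s_v$ converges pointwise to a nondecreasing $s$, with $s(2\pi k/3)=k\Lambda/3$. Extend $\Gamma$ periodically and put $s(\theta+2\pi)=s(\theta)+\Lambda$. The $X_v$ converge locally uniformly to a holomorphic $X$ whose real part is the Poisson integral of $\Gamma\circ s$. By~\eqref{H1}, $X'\in H^1$.

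Thus $\Gamma\circ s$ agrees almost everywhere with the continuous function $\re X(e^{\ii\theta})$. It follows that $\Gamma(s(\theta-))=\Gamma(s(\theta+))$ for every $\theta$. Jumps of $s$ are at most $2\Lambda/3$ and $\Gamma$ is simple, so $s$ is continuous. The boundary identity therefore holds everywhere. Also, the monotone functions $s_v$ converge uniformly, and hence $\max_jv_j\to0$.

By~\eqref{quad} and~\eqref{S}, every Fourier coefficient of $h$ tends to zero. So does every Taylor coefficient of $\zeta^TN\zeta$. This proves $X'^TNX'\equiv0$. \qed

\section{A test for the dissipation inequality and its necessity}
Fix real symmetric matrices $R\ge0$, $P$ and $Q$. Let $\mathcal J=\mathcal J(R,P,Q)$ be the open convex set of real matrices satisfying~\eqref{ric}, and let $\mathcal J^T$ be the set of their transposes. With
\[
 q(d,w)=d^TQd-2d^TPw-w^TRw,
\]
we have $J\in\mathcal J$ exactly when $q(d,Jd)>0$ for all $d\ne0$. For $\mu\ge0$, the form $q(d,w)+\mu w^TQw$ has matrix
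\[
 T_\mu=\left[\begin{array}{cc}Q&-P\\-P&\mu Q-R\end{array}\right].
\]

\begin{defn}
The triple $(R,P,Q)$ \emph{passes the test} if $T_\mu$ has at most one positive eigenvalue for some $\mu>0$.
\end{defn}

If $Q$ is nonsingular, $T_\mu$ is congruent to $\diag(Q,\mu Q-R-PQ^{-1}P)$. The test is then equivalent to~\eqref{test}. In the case $Q<0$, both hold for large $\mu$.

\begin{thm}\label{necessity}
Assume that $Q$ is nonsingular and $\mathcal J$ is nonempty. If $(R,P,Q)$ fails the test, then $\mathcal J$ contains a Hopf matrix.
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\medskip
For a linear subsystem in feedback with a nonlinearity, the test will be expressed through the following gain.

\begin{defn}
The \emph{second gain} of a real rational transfer matrix $G$ with no pole at the origin is
\[
 \gamma^{[2]}(G)=\inf_{t>0}\ \sigma_2\left(\left[\begin{array}{cc}G(0)&tG'(0)\\0&G(0)\end{array}\right]\right).
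\]
\end{defn}

\begin{rem}
Expressions of this kind are known in linear robustness theory. This one is a zero-frequency version of the formula of Qiu et al.~\cite{qiu} for the real stability radius. It is also closely related to Malyshev's formula~\cite{malyshev} for the distance to a multiple eigenvalue. The contribution here concerns its meaning for nonlinear systems.
\end{rem}

\section{Convergence of nonlinear interconnected systems}
We first show that Definition~\ref{def:complex} has the same dynamical consequence as $2$-contraction.

\begin{thm}\label{conv}
Suppose that $\{J(x):x\in K\}$ is $\C$-$2$-contracting for every compact convex set $K\subseteq\mathcal X$. Then~\eqref{sys} is convergent on $\mathcal X$.
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\medskip
The main result states that this criterion is exact on the classes defined by~\eqref{ric}.

\begin{thm}\label{main}
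Let $R\ge0$, $P$ and $Q$ be real symmetric $n\times n$ matrices, $n\ge2$, with $Q$ nonsingular and $\mathcal J$ nonempty. Let $\mathcal K$ be either $\mathcal J$ or $\mathcal J^T$. The following are equivalent.
\begin{enumerate}
\item[(a)] For every closed convex $\mathcal X$, every system~\eqref{sys} with $J(x)\in\mathcal K$ on $\mathcal X$ is convergent on $\mathcal X$.
\item[(b)] $\mathcal K$ contains no Hopf matrix.
\item[(c)] $(R,P,Q)$ passes the test.
\item[(d)] Every compact subset of $\mathcal K$ is $\C$-$2$-contracting.
\end{enumerate}
The implications (c)$\Rightarrow$(d)$\Rightarrow$(a) also hold for singular $Q$.
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\begin{rem}
Take $R=0$ and $Q=-2\lambda P$, with $\lambda>0$ and $P$ nonsingular. The inequality in~\eqref{test} holds with equality for $\mu=1/(4\lambda^2)$. So the test is passed if $P$ has no negative eigenvalue, which is contraction, or exactly one, which is $1$-dominance. For $R=0$, $P=I$ and $Q$ nonsingular, the test asks that the two largest eigenvalues of $Q$ have nonpositive sum. This is the $2$-contraction condition for the bound $J+J^T<Q$.
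\end{rem}

Consider now a network with state $x=(x_1,\dots,x_k)$ and $\mathcal C^1$ subsystems of arbitrary dimensions,
\begin{equation}\label{net}
 \dot x_j=f_j(x_j,u_j),\qquad u_j=W_jx,\qquad j=1,\dots,k .
\end{equation}
Let $A_j=\partial f_j/\partial x_j$ and $B_j=\partial f_j/\partial u_j$. Each subsystem is described by constant symmetric matrices $R_j\ge0$, $P_j$ and $\Pi_j$ such that
\begin{equation}\label{lmi}
 \left[\begin{array}{cc}A_j^TP_j+P_jA_j&P_jB_j\\B_j^TP_j&0\end{array}\right]
 +\left[\begin{array}{c}A_j^T\\B_j^T\end{array}\right]R_j\left[\begin{array}{cc}A_j&B_j\end{array}\right]\le\Pi_j .
\end{equation}
This LMI involves one subsystem and no compound matrix. It is convex in $(A_j,B_j)$, so on a polytope it suffices to check the vertices. The choice $R_j=0$, $P_j>0$, $\Pi_j=\diag(-I,\gamma_j^2I)$ gives the usual $\mathcal L_2$ gain LMI. The weight $R_j$ adds information on how fast the subsystem can respond.

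\begin{thm}\label{modular}
Assume that~\eqref{lmi} holds at $(x_j,W_jx)$ for all $j$ and all $x\in\mathcal X$. Define $E_j$ by $E_jx=(x_j,W_jx)$, and put
\[
 R=\diag(R_j),\qquad P=\diag(P_j),\qquad Q=\sum_jE_j^T\Pi_jE_j .
\]
If the second largest eigenvalue of $T_\mu$ is negative for some $\mu>0$, then~\eqref{net} is convergent on $\mathcal X$.
\end{thm}
\noindent\emph{Proof.} Evaluate~\eqref{lmi} on $E_jd$ and sum over $j$. This gives $q(d,J(x)d)\ge0$, so $J(x)\in\mathcal J(R,P,Q+\varepsilon I)$ for all $\varepsilon>0$. For small $\varepsilon$ this triple passes the test, and Theorem~\ref{main} applies. \qed

\begin{rem}
Apart from boundary cases, Theorem~\ref{main} shows that no better convergence condition follows from the summed inequality. The oscillator of Theorem~\ref{necessity} need not satisfy each inequality~\eqref{lmi} separately, so methods that use more structure can succeed where the test fails. In particular, we do not claim to contain the criteria of~\cite{source,largescale}, which allow general metrics on the second compound space.
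\end{rem}

For the following loops the oscillator does respect the structure, and the small-gain threshold is exact.

\begin{thm}\label{lure}
Consider $\dot x=Ax+Bg(Cx)$ on $\R^n$, where $A$ is symmetric and nonsingular, and $B=I$ or $C=I$. Let $G(s)=C(sI-A)^{-1}B$ and $L>0$. If
\[
 L\,\gamma^{[2]}(G)<1,
\]
then the system is convergent for every $\mathcal C^1$ map $g$ with $\|Dg\|\le L$. If $L\gamma^{[2]}(G)>1$ and $B$ and $C$ have rank $n$, then some linear $g$ of norm at most $L$ gives a nonconstant periodic solution.
\end{thm}
\noindent\emph{Proof.} Given in the Appendix.

\medskip
For general convex sets of Jacobians, the answer depends on the dimension.

\begin{thm}\label{dim}
Call a set of real matrices \emph{spectrally admissible} if it is compact and convex and each of its members has at most one eigenvalue on the imaginary axis.
\begin{enumerate}
\item[(i)] For $n=2$, every spectrally admissible set is $\C$-$2$-contracting.
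\item[(ii)] For $n=3$, there is a $\mathcal C^1$ Lur'e system with a scalar nonlinearity whose Jacobians lie in a spectrally admissible segment, and which has a nonconstant periodic solution.
\end{enumerate}
\end{thm}
\noindent\emph{Proof.} Part (i) is proved in the Appendix, and part (ii) in Section~\ref{counter}.

\section{Examples of application}
\subsection{Subsystems with different time constants}
Let $R,P,Q$ be diagonal, with $Q_{jj}\ne0$ and $P_{jj}^2+R_{jj}Q_{jj}>0$. Then $\mathcal J$ contains a diagonal matrix. Define
\[
 \rho_j=\frac{Q_{jj}}{\sqrt{P_{jj}^2+R_{jj}Q_{jj}}}.
\]
The inequality in~\eqref{test} reads $\mu\le\rho_j^{-2}$ if $\rho_j>0$, and $\mu\ge\rho_j^{-2}$ if $\rho_j<0$. So the test is passed exactly when
\begin{equation}\label{pair}
 \rho_j+\rho_k\le0\qquad\text{for all }j\ne k .
\end{equation}
As an instance, consider
\[
 \tau_j\dot x_j=-x_j+F_j(x),\qquad DF^TDF<\diag(g_j^2),
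\]
with $\tau_j,g_j>0$ and $g_j\ne1$. Here $R_{jj}=\tau_j^2$, $P_{jj}=\tau_j$ and $Q_{jj}=g_j^2-1$. All these systems are convergent if and only if~\eqref{pair} holds with $\rho_j=(g_j-1/g_j)/\tau_j$.

By comparison, $2$-contraction of all of them requires~\eqref{pair} with $(g_j-1)/\tau_j$ in place of $\rho_j$, as diagonal linear $F$ show. This bounds $g_1$ by $1+\tau_1/\tau_2$, however small the other gains are. Under the exact condition, the allowed value of $g_1$ tends to infinity as the other gains tend to zero.

For example, $\tau_1=1$, $g_1=12$, and $\tau_j=2$, $g_j=1/25$ for $j\ge2$ pass the test. The class contains $F=(10\sin x_1,0,\dots,0)$. At the origin this system has eigenvalues $9$ and $-1/2$, which excludes $2$-contraction. Where $\cos x_1=1/20$ its Jacobian is $-I/2$, which excludes $1$-dominance with constant storage.

\subsection{Lipschitz perturbations of a symmetric linear system}
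Let $\dot x=Ax+g(x)$ with $A=A^T$ and $\|Dg\|<L$. Order the eigenvalues of $A$ so that $|\lambda_1|\le|\lambda_2|\le\cdots$, and assume $L\ne|\lambda_j|$ for all $j$. In an orthonormal eigenbasis, $R=I$, $P=-A$ and $Q=L^2I-A^2$ are diagonal, with $\rho_j=(L^2-\lambda_j^2)/L$. All such systems are therefore convergent if and only if
\[
 L\le\sqrt{\frac{\lambda_1^2+\lambda_2^2}{2}} .
\]
The signs of the eigenvalues play no role, so equilibria may have any number of unstable directions. When $A<0$, $2$-contraction of the whole class stops at the arithmetic mean $(|\lambda_1|+|\lambda_2|)/2$.

\subsection{A third-order oscillation that no linearization detects}\label{counter}
Consider a scalar system in feedback with a harmonic oscillator:
\begin{equation}\label{third}
 \dot y=\psi(y)+2w,\qquad \dot z=w,\qquad \dot w=y-z .
\end{equation}
With $\kappa=\psi'(y)$, the Jacobian $J_\kappa$ has characteristic polynomial $\lambda^3-\kappa\lambda^2-\lambda-\kappa$. At $\lambda=\ii\omega$ its imaginary part is $-\omega^3-\omega$, and its derivative at $0$ is $-1$. Every segment $\{J_\kappa:|\kappa|\le\bar\kappa\}$ is thus spectrally admissible. We construct an even, compactly supported $\psi\in\mathcal C^1$ for which~\eqref{third} has a periodic solution. The idea is to build the falling and rising parts of the solution together, level by level in $y$.

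Fix a smooth nondecreasing function $\chi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. For $a,b\in[\pi/4,3\pi/4]$ and small $\varepsilon>0$, put
\[
 \beta(\sigma)=\tfrac12-(\tfrac12-\varepsilon)\chi(\sigma/\varepsilon-1)+(1-2\varepsilon)\chi((\sigma-a)/\varepsilon)\in(0,1).
\]
On $[0,a+b]$ solve the linear system
\begin{align*}
 y'&=-2\beta(1-\beta)(m_1+m_2),\\
 p_1'&=-(1-\beta)m_1-y',& m_1'&=(1-\beta)p_1,\\
 p_2'&=-\beta m_2-y',& m_2'&=\beta p_2,
\end{align*}
with $p_1(0)=p_2(0)=1$ and $m_1(0)=m_2(0)=0$. Fix the additive constant in $y$ by $y(a+b)=0$.

As $\varepsilon\to0$, the function $\beta$ converges in $L^1$ to the indicator of $\{\sigma>a\}$. By Gronwall's inequality,
\[
 p_1+\ii m_1\to e^{\ii\min(\sigma,a)},\qquad p_2+\ii m_2\to e^{\ii\max(\sigma-a,0)},
\]
uniformly in $\sigma$, $a$ and $b$. In particular, $(p_1,p_2)(a+b)\to(\cos a,\cos b)$. For small $\varepsilon$, the Poincar\'e--Miranda theorem gives $a,b$ with
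\[
 p_1(a+b)=p_2(a+b)=0 .
\]
Also $m_1+m_2>0$ on $(0,a+b]$. On $(0,\pi/4]$ this follows from $p_1,p_2>0$, and on the rest from the uniform convergence. Hence $y'<0$ on $(0,a+b]$.

Define $\psi$ on $[0,y(0)]$ by
\[
 \psi(y(\sigma))=2\big((1-\beta)m_1-\beta m_2\big).
\]
For $\sigma\le\varepsilon$ we have $\beta=1/2$ and $m_1=m_2$, so $\psi$ vanishes near $y(0)$. The derivative of the right side is $2(-\beta'(m_1+m_2)+(1-\beta)^2p_1-\beta^2p_2)$, which vanishes at $\sigma=a+b$. So $\psi'(0)=0$. Extending $\psi$ by zero beyond $y(0)$, and then evenly, gives a $\mathcal C^1$ function.

Substitution shows that both arcs
\begin{align*}
 (y,z,w)&=(y,\ y+p_1,\ -m_1)&&\text{at time }\ t=\textstyle\int_0^\sigma(1-\beta),\\
 (y,z,w)&=(y,\ y+p_2,\ m_2)&&\text{at time }\ t=-\textstyle\int_0^\sigma\beta
\end{align*}
solve~\eqref{third}. They meet at $t=0$, and form a nonconstant solution with both endpoints on the line $y=z=0$. Since $\psi$ is even, \eqref{third} is invariant under $(t,y,z,w)\mapsto(-t,-y,-z,w)$. The solution and its reflection close up to a periodic orbit. This proves Theorem~\ref{dim}(ii).

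\begin{rem}
Let $\bar\kappa>\max|\psi'|$ and $D=\diag(1,\delta,\delta)$. The set $\{J_0+\bar\kappa D\Delta D:\|\Delta\|<1\}$ contains all Jacobians of~\eqref{third}. It lies within $O(\delta)$ of a spectrally admissible segment, so for small $\delta>0$ it contains no Hopf matrix. It is described by an inequality $J^TRJ+S^TJ+J^TS<Q$, with $R=D^{-2}$ and $S=-RJ_0$. Thus (b)$\Rightarrow$(a) in Theorem~\ref{main} fails for a nonsymmetric cross term, already when $n=3$.
\end{rem}

\section{Conclusions}
For a feasible dissipation inequality~\eqref{ric} with constant symmetric data, $R\ge0$ and $Q$ nonsingular, linear systems decide whether all nonlinear systems are convergent. The resulting test is assembled from LMIs of the individual subsystems. It covers multistable interconnections beyond $2$-contraction and $1$-dominance, through a certificate that is $2$-contraction in a complex metric. The third-order example shows that exactness depends on the form of the inequality. State-dependent complex metrics, and exact conditions that keep several subsystem inequalities separate, are left open.

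\section*{Appendix}
\subsection*{Proof of Theorem \ref{necessity}}
We first find a plane $V\subseteq\R^n$ and a linear map $\Omega:V\to V$, with eigenvalues $\pm\ii\omega\ne0$, such that
\begin{equation}\label{plane}
 q(v,\Omega v)>0\qquad\text{for all }v\in V\setminus\{0\}.
\end{equation}
If $Q$ has at least two positive eigenvalues, take a plane on which $Q$ is positive definite, and a small multiple of a quarter turn of that plane. If $Q<0$, the test is passed.

It remains to treat the case of exactly one positive eigenvalue. Put $Z=R+PQ^{-1}P$. By assumption, $Z\ge\mu Q$ fails for all $\mu>0$. It also fails for $\mu=0$. Otherwise $q$ would have only one positive square, whereas it is positive definite on the $n$-dimensional graph of any member of $\mathcal J$.

The S-lemma~\cite{slemma} states that, if $Q$ has a positive eigenvalue and $e^TZe\ge0$ whenever $e^TQe\ge0$, then $Z\ge\mu Q$ for some $\mu\ge0$. So there is $e$ with $e^TQe\ge0$ and $e^TZe<0$. After a small displacement along $Qe$, we have $e^TQe>0$. Put $d=Q^{-1}Pe$. Then
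\[
 q(e,0)=e^TQe>0,\qquad q(d,e)=-e^TZe>0,
\]
and the vectors $(e,0)$ and $(d,e)$ are $q$-orthogonal, since $e^TQd-e^TPe=0$. Their Gram matrix is positive definite, and it remains so under small perturbations. We may therefore make $d$ independent of $e$, and replace $(e,0)$ by $(e,-\omega^2d)$ with small $\omega>0$. The map $\Omega e=-\omega^2d$, $\Omega d=e$ satisfies~\eqref{plane}.

We now extend $\Omega$ to $\R^n$. Replace $R$ by $R+\varepsilon I$, with $\varepsilon$ so small that~\eqref{plane} persists and $\mathcal J$ stays nonempty. This only shrinks $\mathcal J$. Then
\[
 q(d,w)=d^THd-|R^{1/2}(w+R^{-1}Pd)|^2,\qquad H=Q+PR^{-1}P,
\]
and $H>0$ because $\mathcal J$ is nonempty. Let $J=\Omega$ on $V$, and $J=-R^{-1}P$ on the $H$-orthogonal complement $V'$ of $V$. For $v\in V$ and $v'\in V'$,
\[
 q(v+v',J(v+v'))=q(v,\Omega v)+v'^THv' .
\]
Hence $J$ is a Hopf matrix in $\mathcal J$. \qed

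\subsection*{Proof of Theorem \ref{conv}}
Let $K\subseteq\mathcal X$ be a compact convex set containing the given solution, and take $N,M$ for $\{J(x):x\in K\}$. Replace $M$ by $M-\ii\delta I$ with small $\delta>0$. By compactness~\eqref{int} persists, and~\eqref{bdry} improves to
\[
 \im(\zeta^*M\re\zeta)\le-\delta|\re\zeta|^2\qquad(\zeta\in\mathcal N).
\]

\emph{Step 1: a functional on paths.} Every $a\in\R^n$ is the real part of a null vector. Indeed, the complexification of a real plane containing $a$ contains a null vector $\zeta\ne0$. Its real and imaginary parts are independent, since no nonzero real vector is null. So the real parts of the complex multiples of $\zeta$ fill the plane. By~\eqref{ell}, $|\zeta|\le C|\re\zeta|$ on $\mathcal N$. We can thus define
\[
 \Psi(v,a)=\min\{-\im(\zeta^*Mv):\ \zeta\in\mathcal N,\ \re\zeta=a\},\qquad v,a\in\R^n .
\]
This function is positively homogeneous in $a$, vanishes for $v=0$, and satisfies
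\begin{equation}\label{psi}
 \Psi(a,a)\ge\delta|a|^2,\quad |\Psi(v,a)-\Psi(\tilde v,a)|\le C|v-\tilde v||a|,\quad \Psi(v,a)+\Psi(v,-a)\le0 .
\end{equation}
For an oriented polygonal path $\Gamma$ in $K$, let $\mathcal I(\Gamma)=\int\Psi(f(\Gamma),\Gamma')\,ds$.

\emph{Step 2: $\mathcal I(\Gamma)\le0$ for closed $\Gamma$.} First let $\Gamma$ be simple, and take $X$ and $s$ from Proposition~\ref{plateau}. The harmonic map $U=\re X$ takes values in the convex hull of $\Gamma$, hence in $K$. Put $\zeta=\ii zX'$. The exterior derivative of the one-form $(d\overline X)^TMf(U)$ is
\[
 \tfrac12X'^*MJ(U)X'\,dz\wedge d\bar z=-\ii\,X'^*MJ(U)X'\,dA .
\]
For $r<1$, Stokes' theorem and~\eqref{int} give
\[
 -\im\int_{|z|=r}\zeta^*Mf(U)\,d\theta=\int_{|z|<r}\re\big(X'^*MJ(U)X'\big)\,dA\le0 .
\]
As $r\to1$, $\zeta$ converges in $L^1$ and $U$ converges uniformly. Almost everywhere on the circle, $\zeta\in\mathcal N$ and $\re\zeta=\partial_\theta U$. Therefore
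\[
 \int_0^{2\pi}\Psi(f(U),\partial_\theta U)\,d\theta\le0 .
\]
On the preimage of each edge, $s$ is an affine function of $U$, so it is absolutely continuous. Since $s$ is nondecreasing, the last integral equals $\mathcal I(\Gamma)$.

A general closed polygon can be subdivided so that any two edges either coincide as sets or meet at most at endpoints. It is then a closed walk in an embedded graph. Such a walk decomposes into simple cycles and pairs of opposite edges. The pairs contribute nonpositively by~\eqref{psi}, which completes this step.

\emph{Step 3: a Lyapunov function.} We use the construction of a potential that is familiar from cyclically monotone maps~\cite{rockafellar}. Fix $x_0\in K$, and let $V(x)=-\sup\mathcal I(\Gamma)$, the supremum being over polygonal paths in $K$ from $x_0$ to $x$. Closing each path with a segment shows that $V$ is finite. Appending a segment gives
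\[
 V(\tilde x)-V(x)\le-\mathcal I([x,\tilde x]),
\]
so $V$ is Lipschitz. Apply this to $x(t)$ and $x(t+h)$. By~\eqref{psi}, as $h\downarrow0$,
\[
 V(x(t+h))-V(x(t))\le-h\delta|f(x(t))|^2+o(h).
\]
Hence $\int_0^\infty|f(x(t))|^2dt<\infty$. By Barbalat's lemma $f(x(t))\to0$, and the $\omega$-limit set consists of equilibria.

\emph{Step 4: a single limit.} Let $x\in K$. Condition~\eqref{int} is open in $J$. Steps 1--3, applied to linear systems, show that no matrix near $J(x)$ is a Hopf matrix. If $0$ were a multiple eigenvalue of $J(x)$, then $J(x)$ would be nilpotent on an invariant plane, and an arbitrarily small perturbation would be a Hopf matrix. So $J(x)$ has at most one eigenvalue on the imaginary axis.

We conclude by the following known result~\cite{haleraugel,brunovsky}. For a $\mathcal C^1$ vector field, if the $\omega$-limit set of a bounded solution consists of equilibria, each with at most one eigenvalue on the imaginary axis, then it is a single point. \qed

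\subsection*{Proof of Theorem \ref{main}}
Linear systems give (a)$\Rightarrow$(b). Theorem~\ref{necessity} gives (b)$\Rightarrow$(c), since transposition preserves eigenvalues. Theorem~\ref{conv} gives (d)$\Rightarrow$(a). We prove (c)$\Rightarrow$(d), without assuming that $Q$ is nonsingular. Fix a compact set $\mathcal K_0\subset\mathcal J$.

\emph{Step 1: normalization.} Replacing $(J,R,P)$ by $(\sqrt\mu J,R/\mu,P/\sqrt\mu)$ reduces to $\mu=1$. Next subtract a small positive multiple of $I$ from $Q$, and then add one to $R$. These changes decrease $T_1$ and preserve~\eqref{ric} on $\mathcal K_0$. We may thus assume that $R>0$, and that $P-Q$ and $S_+=R+2P-2Q$ are nonsingular.

\emph{Step 2: a sum of squares.} Let $T(d,w)$ be the form of $T_1$, and let $S_-=R-2P-2Q$. With $d=u-v$ and $w=u+v$, the symmetry of $P$ gives
\[
 -T=u^TS_+u+2u^TRv+v^TS_-v .
\]
Diagonalize simultaneously $R=\sum_jb_jb_j^T$ and $S_+=\sum_ja_jb_jb_j^T$, where $b_1,\dots,b_n$ is a basis. By Step 1, $a_j\notin\{0,1\}$. Then
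\begin{equation}\label{squares}
 -T=\sum_{j=1}^n\frac1{a_j}\big(b_j^T(a_ju+v)\big)^2+v^T(S_--RS_+^{-1}R)v .
\end{equation}
Write the last term as a signed sum of squares of independent linear forms in $v$. All the linear forms now appearing are independent. By Sylvester's law of inertia, at most one square enters $T$ with a positive sign.

In the original variables,
\[
 a_ju+v=\frac{a_j-1}{2}(d-k_jw),\qquad k_j=\frac{1+a_j}{1-a_j},\qquad v=-\frac12(d-w).
\]
The number $1-k_j^2=-4a_j/(1-a_j)^2$ has the sign with which the $j$th square enters $T$. For the squares coming from the last term of~\eqref{squares}, set $k_j=1$. We obtain a finite sum
\[
 T(d,w)=\sum_j\epsilon_j\,(c_j^Td-k_jc_j^Tw)^2,\qquad \epsilon_j=\pm1,\qquad r_j:=\epsilon_j(1-k_j^2)\ge0,
\]
with $c_j\in\R^n$ and at most one $\epsilon_j$ positive. Comparing coefficients,
\begin{equation}\label{atoms}
 Q=\sum_j\epsilon_jc_jc_j^T,\qquad P=\sum_j\epsilon_jk_jc_jc_j^T,\qquad R=\sum_jr_jc_jc_j^T .
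\end{equation}

\emph{Step 3: the complex metric.} Define
\[
 N=-\sum_j\frac{\epsilon_j}{(k_j-\ii)^2}\,c_jc_j^T,\qquad M=\sum_j\epsilon_j\frac{1+\ii k_j}{k_j+\ii}\,c_jc_j^T .
\]
Then $\re N=\sum_jr_j(1+k_j^2)^{-2}c_jc_j^T$, which is positive definite because $R$ is. For $\zeta\in\C^n$, write $\xi_j=c_j^T\zeta/(k_j-\ii)=\alpha_j+\ii\beta_j$. We have
\[
 \zeta^TN\zeta=-\sum_j\epsilon_j\xi_j^2,\qquad \zeta^*M=\sum_j\epsilon_j(1+\ii k_j)\overline{\xi_j}\,c_j^T .
\]
Since $c_j^T\re\zeta=k_j\alpha_j+\beta_j$ and $\im\big((1+\ii k_j)\overline{\xi_j}\big)=k_j\alpha_j-\beta_j$,
\begin{equation}\label{identity}
 \im(\zeta^*M\re\zeta)+\re(\zeta^TN\zeta)=\sum_j\epsilon_j\big(k_j^2\alpha_j^2-\beta_j^2-\alpha_j^2+\beta_j^2\big)=-\sum_jr_j\alpha_j^2\le0 .
\end{equation}
This proves~\eqref{bdry}.

Now let $J\in\mathcal K_0$ and $\zeta\ne0$, and put $\psi_j=c_j^TJ\zeta$. Use~\eqref{atoms} and the inequality $|\psi_j|^2\ge2\re(\overline{\xi_j}\psi_j)-|\xi_j|^2$ to get
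\begin{align*}
 0&<\zeta^*(Q-PJ-J^TP-J^TRJ)\zeta\\
 &=\sum_j\Big(\epsilon_j(1+k_j^2)|\xi_j|^2-2\re\big(\epsilon_jk_j(k_j+\ii)\overline{\xi_j}\psi_j\big)-r_j|\psi_j|^2\Big)\\
 &\le2\sum_j\epsilon_j|\xi_j|^2-2\re(\zeta^*MJ\zeta).
\end{align*}
On the null cone $\sum_j\epsilon_j\xi_j^2=0$. At most one $\epsilon_j$ is positive, so the triangle inequality gives $\sum_j\epsilon_j|\xi_j|^2\le0$. This proves~\eqref{int} for $\mathcal K_0$.

\emph{Step 4: the transposed set.} Replace $M$ by $M-\ii\delta I$, with $\delta>0$ so small that~\eqref{int} persists. Put $\eta=M^*\zeta$. By~\eqref{identity},
\begin{equation}\label{dual}
 -(\im\eta)^T\re\zeta+\re(\zeta^TN\zeta)\le-\delta|\re\zeta|^2\qquad(\zeta\in\C^n).
\end{equation}
If $\eta$ is real and $\zeta\ne0$, then $\re(\zeta^TN\zeta)<0$. This follows from~\eqref{dual} when $\re\zeta\ne0$, and from~\eqref{ell} otherwise. This inequality cannot hold for both $\zeta$ and $\ii\zeta$, so $M^*$ has trivial kernel. With $Y=(M^*)^{-1}$, it also shows that $\re(Y^TNY)<0$.

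Set
\[
 \widetilde N=-\overline{Y^TNY},\qquad \widetilde M=Y^T .
\]
Then $\widetilde N$ is a complex metric. Its null vectors are the vectors $\chi=\overline\eta$ with $\zeta=Y\eta\in\mathcal N$, and they satisfy $\chi^*\widetilde M=\zeta^T$. For such $\chi\ne0$ and $J\in\mathcal K_0$,
\[
 \re(\chi^*\widetilde MJ^T\chi)=\re(\eta^*J\zeta)=\re(\zeta^*MJ\zeta)<0 .
\]
Also $\im(\chi^*\widetilde M\re\chi)=(\im\zeta)^T\re\eta\le0$, by~\eqref{dual} applied to the null vector $\ii\zeta$. Hence $\mathcal K_0^T$ is $\C$-$2$-contracting. \qed

\subsection*{Proof of Theorem \ref{lure}}
Let $B=I$, and take $R=I$, $P=-A$ and $Q=L^2C^TC-A^2$. Then $q(d,w)=L^2|Cd|^2-|w-Ad|^2$, so $q(d,J(x)d)\ge0$. For $t>0$, use the invertible change of variables $u_1=w-Ad$, $u_2=-Aw/t$. Since $G(0)=-CA^{-1}$ and $G'(0)=-CA^{-2}$,
\[
 q(d,w)+t^{-2}w^TQw=L^2\big(|G(0)u_1+tG'(0)u_2|^2+|G(0)u_2|^2\big)-|u_1|^2-|u_2|^2 .
\]
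If $L\gamma^{[2]}(G)<1$, the second largest eigenvalue of $T_{1/t^2}$ is negative for some $t$. Then $(R,P,Q+\varepsilon I)$ passes the test for small $\varepsilon>0$, and Theorem~\ref{main} gives convergence.

If $L\gamma^{[2]}(G)>1$, decrease $L$ slightly so that this inequality persists and $Q$ is nonsingular. This is possible because $\det Q$ is a nonzero polynomial in $L$. The test fails, and $A\in\mathcal J$ because $C$ is injective. Theorem~\ref{necessity} gives a Hopf matrix $J$ with $|(J-A)d|\le L|Cd|$ for all $d$. Thus $J=A+\Delta C$ with $\|\Delta\|\le L$.

When $C=I$, apply the same argument to $J^T=A+Dg^TB^T$, and use the transposed case of Theorem~\ref{main}. The transfer matrix becomes $G^T$. Transposing and exchanging block rows and columns shows that $\gamma^{[2]}(G^T)=\gamma^{[2]}(G)$. \qed

\subsection*{Proof of Theorem \ref{dim}(i)}
Let $E$ be the quarter turn of $\R^2$. A real $2\times2$ matrix has both eigenvalues on the imaginary axis exactly when its trace is zero and its determinant is nonnegative. These matrices form the two closed convex cones $\mathcal C_\pm=\{\pm ES:S=S^T\ge0\}$. A spectrally admissible set $\mathcal K$ can be strictly separated from each cone. So there are real matrices $D_\pm$ with
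\[
 \tr(D_\pm J)<0\quad(J\in\mathcal K),\qquad \tr(D_\pm H)\ge0\quad(H\in\mathcal C_\pm).
\]
Take $N=I$. Its null cone consists of the two complex lines $\{a\mp\ii Ea:a\in\R^2\}$, which span $\C^2$. Define $M$ by requiring $\zeta^*M=\zeta^*D_\pm$ for $\zeta=a\mp\ii Ea$. For such $\zeta\ne0$,
\[
 \re(\zeta^*MJ\zeta)=|a|^2\tr(D_\pm J)<0,
\]
and
\[
 \im(\zeta^*M\re\zeta)=\pm(Ea)^TD_\pm a=-\tr\big(D_\pm(\pm E)(Ea)(Ea)^T\big)\le0 .
\]
These are~\eqref{int} and~\eqref{bdry}. \qed

\begin{thebibliography}{99}
\bibitem{barabanov} N.~E. Barabanov. On the Kalman problem. \emph{Siberian Math. J.}, 29, 1988.
\bibitem{bernat} J.~Bernat and J.~Llibre. Counterexample to Kalman and Markus--Yamabe conjectures in dimension larger than 3. \emph{Dynam. Contin. Discrete Impuls. Systems}, 2, 1996.
\bibitem{smith} R.~A. Smith. Some applications of Hausdorff dimension inequalities for ordinary differential equations. \emph{Proc. Roy. Soc. Edinburgh A}, 104, 1986.
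\bibitem{muldowney} J.~S. Muldowney. Compound matrices and ordinary differential equations. \emph{Rocky Mountain J. Math.}, 20, 1990.
\bibitem{limuldowney} M.~Y. Li and J.~S. Muldowney. On R.~A. Smith's autonomous convergence theorem. \emph{Rocky Mountain J. Math.}, 25, 1995.
\bibitem{kcontraction} C.~Wu, I.~Kanevskiy and M.~Margaliot. $k$-contraction: theory and applications. \emph{Automatica}, 136, 2022.
\bibitem{cecilia} A.~Cecilia, S.~Zoboli, D.~Astolfi, U.~Serres and V.~Andrieu. Generalized Lyapunov conditions for $k$-contraction: analysis and feedback design. arXiv:2311.18388.
\bibitem{anikushin} M.~Anikushin. On the Bendixson criterion for attractors of dynamical systems in metric spaces. arXiv:2611.10918.
\bibitem{ghosh} A.~Ghosh. Continuous best-response dynamics in concave games. arXiv:2612.39751.
\bibitem{dominance} F.~Forni and R.~Sepulchre. Differential dissipativity theory for dominance analysis. \emph{IEEE Trans. Automat. Control}, 64, 2019.
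\bibitem{source} D.~Angeli, D.~Martini, G.~Innocenti and A.~Tesi. A small-gain theorem for 2-contraction of nonlinear interconnected systems. arXiv:2305.03211.
\bibitem{largescale} D.~Angeli, D.~Martini, G.~Innocenti and A.~Tesi. A small-gain criterion for 2-contraction of large scale interconnected systems. arXiv:2411.09550.
\bibitem{ofir} R.~Ofir, F.~Bullo and M.~Margaliot. A sufficient condition for 2-contraction of a feedback interconnection. arXiv:2408.12790.
\bibitem{lurie} R.~Ofir, A.~Ovseevich and M.~Margaliot. Contraction and $k$-contraction in Lurie systems with applications to networked systems. arXiv:2212.13440.
\bibitem{duren} P.~L. Duren. \emph{Theory of $H^p$ Spaces}. Academic Press, 1970.
\bibitem{courant} R.~Courant. \emph{Dirichlet's Principle, Conformal Mapping, and Minimal Surfaces}. Interscience, 1950.
\bibitem{qiu} L.~Qiu, B.~Bernhardsson, A.~Rantzer, E.~J. Davison, P.~M. Young and J.~C. Doyle. A formula for computation of the real stability radius. \emph{Automatica}, 31, 1995.
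\bibitem{malyshev} A.~N. Malyshev. A formula for the 2-norm distance from a matrix to the set of matrices with multiple eigenvalues. \emph{Numer. Math.}, 83, 1999.
\bibitem{slemma} I.~P\'olik and T.~Terlaky. A survey of the S-lemma. \emph{SIAM Review}, 49, 2007.
\bibitem{rockafellar} R.~T. Rockafellar. Characterization of the subdifferentials of convex functions. \emph{Pacific J. Math.}, 17, 1966.
\bibitem{haleraugel} J.~K. Hale and G.~Raugel. Convergence in gradient-like systems with applications to PDE. \emph{Z. Angew. Math. Phys.}, 43, 1992.
\bibitem{brunovsky} P.~Brunovsk\'y and P.~Pol\'a\v{c}ik. On the local structure of $\omega$-limit sets of maps. \emph{Z. Angew. Math. Phys.}, 48, 1997.
\end{thebibliography}

\end{document}
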